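\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{{\rm N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Degrees of freedom in Hilbert spaces]{Degrees of freedom of Gaussian linear models in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one observation of a Gaussian random variable in a Hilbert space, with unknown scale and with a mean from a Borel linear subspace, which may be dense. We prove that the degrees of freedom of this model are never fractional: the maximal Bayes risk for the variance equals $2/(d+2)$ for some $d \in \{0,1,\ldots,\infty\}$. For weakly $\sigma$-compact subspaces and for quasi-Banach subspaces this is also the minimax risk, and either $d$ independent normal residuals or the exact variance can be computed from the data. For quasi-Banach subspaces, which include the ranges of regression operators, $d$ is the number of dimensions which the subspace lacks in order to contain the noise. A counterexample shows that this formula fails in general. Minimax estimators for functionals of the mean and exact confidence intervals are also obtained.
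\end{abstract}
\keywords{Gaussian linear model, degrees of freedom, variance estimation, Hunt--Stein theorem, Wiener chaos, operator range}

\maketitle

\section{Introduction}

This paper is concerned with the degrees of freedom of a Gaussian linear model in a separable real Hilbert space $H$. To be specific, we observe
\begin{align}\label{model}
Y = \zeta + \sigma \epsilon, \qquad \epsilon \sim \N(0,Q),
\end{align}
where the covariance operator $Q$ is known, $U \subset H$ is a Borel linear subspace, and $\vartheta = (\zeta,\sigma) \in \Theta := U \times (0,\infty)$ is unknown. We measure the information about $\sigma$ by the maximal Bayes risk and the minimax risk
\begin{align*}
\underline{r}(U) &:= \sup_{\Lambda} \inf_{S} \int_\Theta \E_\vartheta \big[ ( S(Y)/\sigma^2 - 1 )^2 \big] \Lambda(d\vartheta),
\\ \overline{r}(U) &:= \inf_{S} \sup_{\vartheta \in \Theta} \E_\vartheta \big[ ( S(Y)/\sigma^2 - 1 )^2 \big].
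\end{align*}
Here $S$ runs through the Borel functions on $H$, and $\Lambda$ through the probability measures on $\Theta$. If $H = \R^n$ and $Q$ is the identity, then the residuals amount to $d = n - \dim U$ independent $\N(0,\sigma^2)$ variables, and both risks equal $2/(d+2)$. We ask what replaces $d$ in infinite dimensions, and whether it is still an integer.

Tappe \cite{Tappe} has studied the model (\ref{model}) for closed $Q$-invariant subspaces. For closed subspaces our question is easy; see Remark \ref{rem-closed}. However, the regression model $\zeta = A\beta$ from \cite[Sec.~10]{Tappe} leads to $U = \ran(A)$. This range is treated there as closed, which is an additional hypothesis. It fails for every compact operator of infinite rank. If $U$ is dense, then all least squares residuals vanish. The usual substitutes for $d$ are traces of smoothing operators \cite{BHT}, which are not integers. Our answer is as follows.
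\begin{enumerate}
\item For every $U$ there is $d \in \{0,1,\ldots,\infty\}$ with $\underline{r}(U) = 2/(d+2)$. If $d < \infty$, then for every lower semicontinuous loss the observation $Y$ is worth at most $d$ independent $\N(0,\sigma^2)$ variables in the minimax sense (Theorems \ref{thm-risk} and \ref{thm-loss}).

\item Suppose that $U$ is weakly $\sigma$-compact or a quasi-Banach subspace. Then such $d$ variables can be computed from $Y$, and for $d = \infty$ so can $\sigma$ itself. In particular $\overline{r}(U) = 2/(d+2)$ (Theorems \ref{thm-compact} and \ref{thm-range}).

\item If $U$ is a quasi-Banach subspace, then $d$ is equal to
\begin{align}\label{def-c}
c(U) := \inf \{ \dim L : L \subset H \text{ a finite dimensional subspace, } \epsilon \in U + L \text{ a.s.} \},
\end{align}
where $\inf \emptyset := \infty$ (Theorem \ref{thm-range}). For other subspaces, every finite value of $d$ can occur together with $c(U) = \infty$ (Theorem \ref{thm-counter}).
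\end{enumerate}

Exact recovery of $\sigma$ is classical when the mean is known or smooth; see \cite{CM, Baxter}. In inverse problems with white noise, procedures which do without knowledge of $\sigma$ appear in \cite{Becker, Jahn}. Criteria for the noise to lie in a given Hilbert or Banach space, which is the case $c(U)=0$, are given in \cite{Driscoll, KS}, and \cite{KB} relates the Hilbert space criterion to the maximum likelihood estimator of the scale. Finite dimensional minimax rates for a signal with known distribution are derived in \cite{Shen}. We are not aware of an earlier result which determines the risk for general non-closed subspaces, or which restricts its possible values.

The classical argument does not carry over, because the model is in general not dominated and the group $U$ is not locally compact. Hence the Hunt--Stein theorem in its usual form \cite[Chap.~8]{LR} is unavailable; see also \cite{PSS} for the failure of a related invariance result. Moreover, the useful invariant statistics need not be functions of linear residuals. We replace Haar measure by a random walk in $U$, and we classify the surviving statistics by adding an independent noise to a small multiple of the observation. The first order term produces linear residuals. The second order term produces either the variance or a heat equation.

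We proceed in the following order. In Section \ref{sec-model} we define $d$. In Section \ref{sec-structure} we classify the observable functions of the noise, and in Section \ref{sec-priors} we construct least favorable priors. Section \ref{sec-var} treats the variance, Section \ref{sec-mean} the mean, and Section \ref{sec-reg} linear regression. Section \ref{sec-counter} contains the counterexample. The known results which we use are stated in Appendices \ref{app-Gauss} and \ref{app-analytic}.

\section{The statistical model}\label{sec-model}

In this section we fix the notation and define the degrees of freedom. Let $(e_k)_{k \in K}$ be an orthonormal basis of $\ker(Q)^\perp$ with $Q e_k = \lambda_k e_k$. We write $\gamma_t := \N(0,tQ)$ and $\gamma := \gamma_1$. The Cameron--Martin space $H_Q := \ran(Q^{1/2})$ has the inner product
\[
(h,g) := \sum_{k \in K} \lambda_k^{-1} \la h,e_k \ra \la g,e_k \ra
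\]
and the norm $|h|$. For $h \in H_Q$ and $z \in H$ let $W_h(z)$ be the same series with $z$ in place of $g$ if it converges, and zero otherwise. Under $\gamma_t$ the $W_h$ are jointly centered Gaussian with covariances $t(h,g)$.

We fix a probability measure $\nu$ on $(0,\infty)$ which is equivalent to Lebesgue measure, and set $m(dt,dz) := \nu(dt) \gamma_t(dz)$. The coordinates on $(0,\infty) \times H$ are denoted by $T$ and $Z$. They represent $\sigma^2$ and $\sigma\epsilon$. We identify functions which agree $m$-almost everywhere. A \emph{prior} is a Borel probability measure $\pi$ on $H$ with $\pi(U) = 1$.

For a prior $\pi$, let $\A_\pi$ be the set of Borel functions $f : (0,\infty) \times H \to \R$ for which there is a Borel function $F : H \to \R$ with
\begin{align}\label{decoder}
F(\zeta + z) = f(t,z) \quad \text{for $\pi \otimes m$-almost all $(\zeta,t,z)$.}
\end{align}
We call the elements of $\A := \bigcap_\pi \A_\pi$ \emph{observable}. These sets do not depend on $\nu$. Each of them contains all Borel functions of countably many of its elements. Hence each is a vector space which is closed under convergence in $m$-measure.

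\begin{definition}
The \emph{residual space} is the closed subspace
\[
R := \{ h \in H_Q : W_h \in \A \}
\]
of $H_Q$. The number of \emph{degrees of freedom} $d = d(U)$ is $\infty$ if $T \in \A$, and $\dim R$ otherwise.
\end{definition}

Let $\Pi_R$ be the orthogonal projection of $H_Q$ onto $R$. We choose an orthonormal basis $(r_i)$ of $R$ and set $X = (X_i) := (W_{r_i})$. Given $T$, the $X_i$ are independent with distribution $\N(0,T)$. If $\dim R = \infty$, then $T = \lim_n \frac1n \sum_{i \leq n} X_i^2 \in \A$. Consequently $d = \infty$ if and only if $T \in \A$.

The function $F$ in (\ref{decoder}) may depend on the prior. We call $f$ \emph{recoverable} if there is one Borel function $\widehat{f}$ such that
\[
\widehat{f}(\zeta + \sigma\epsilon) = f(\sigma^2,\sigma\epsilon) \quad \text{almost surely, for every $(\zeta,\sigma) \in \Theta$.}
\]
Recoverable functions are observable. We call $U$ \emph{regular} if either $T$ is recoverable, or $d < \infty$ and $W_h$ is recoverable for all $h \in R$.

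The next lemma yields upper bounds for $d$. Its second part uses the familiar device of hiding noise in the signal; cf.~\cite{Matias, Shen}.

\begin{lemma}\label{lemma-upper}
\begin{enumerate}
\item[(a)] $R$ is orthogonal to $U \cap H_Q$ in $H_Q$.
\item[(b)] Let $\eta$ be a $U$-valued random variable, independent of $\epsilon$. If the law of $\sqrt{s}\,\eta + \sqrt{t}\,\epsilon$ is equivalent to $\gamma_{s+t}$ whenever $0 < s \leq t/2$, then $T \notin \A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a \in R$ and $h \in U \cap H_Q$. By (\ref{decoder}) with $\pi = \frac12(\delta_0 + \delta_h)$, for some $t$ we have $F(z) = W_a(z) = F(z+h)$ for $\gamma_t$-almost all $z$. By Proposition \ref{prop-Gauss}(a), the first identity implies $F(z+h) = W_a(z) + (a,h)$ almost everywhere. Thus $(a,h) = 0$.

(b) Let $\pi$ be the $\nu(ds)$-mixture of the laws of $\sqrt{s}\,\eta$. If (\ref{decoder}) holds with $f = T$, then for almost all $(s,t)$ with $s \leq t/2$ we have $F = t$ $\gamma_{s+t}$-almost everywhere. By Fubini's theorem two of these pairs have the same sum and different values of $t$, which is impossible.
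\end{proof}

\begin{proposition}\label{prop-finite}
If $c := c(U) < \infty$, then $d(U) = c$, the subspace $U$ is regular, and $\gamma(U + H_Q) = 1$.
\end{proposition}

\begin{proof}
Let $L$ attain the infimum in (\ref{def-c}). Then $U \cap L = \{0\}$. By the Lusin--Souslin theorem, the space $U \oplus L$ and its projection $P$ onto $L$ along $U$ are Borel. We set $P := 0$ elsewhere. By minimality, $P\epsilon$ is not concentrated on a proper subspace of $L$. Hence, by Proposition \ref{prop-Gauss}(b), we can identify $L$ with $\R^c$ in such a way that
\[
P\epsilon = (W_{a_i}(\epsilon))_{i \leq c} \quad \text{a.s.,} \qquad Ph = ((a_i,h))_{i \leq c} \quad \text{for } h \in H_Q,
\]
with orthonormal $a_1,\ldots,a_c \in H_Q$. Since $P(\zeta + \sigma\epsilon) = \sigma P\epsilon$, the $W_{a_i}$ are recoverable. Every $h \in H_Q$ orthogonal to all $a_i$ lies in $U$. Thus Lemma \ref{lemma-upper}(a) shows that the $a_i$ span $R$.

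For an independent copy $\epsilon'$ of $\epsilon$ put $\eta := \epsilon' - \sum_i W_{a_i}(\epsilon') a_i$. Then $\eta \in U$ almost surely, whence $\gamma(U + H_Q) = 1$. Moreover, $\sqrt{s}\,\eta + \sqrt{t}\,\epsilon$ has the law of
\[
\sqrt{s+t}\,\eta + \sqrt{t} \sum_{i \leq c} \beta_i a_i,
\]
where $\beta$ is a standard normal vector independent of $\eta$. Replacing $\sqrt{t}$ by $\sqrt{s+t}$ in front of the finite sum gives an equivalent law, namely $\gamma_{s+t}$. By Lemma \ref{lemma-upper}(b) we obtain $T \notin \A$, and so $d = c$.
\end{proof}

\section{Observable functions of the noise}\label{sec-structure}

In this section we show that the linear residuals, possibly together with the variance, generate all observable functions. For a fixed variance, $\sigma$-fields on Wiener space generated by linear functionals have been studied in \cite{NUZ}, and Step 3 below is in that spirit. The dependence on the variance is settled in Step 4.

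\begin{theorem}\label{thm-structure}
If $d < \infty$, then $\A$ consists of the Borel functions of $X$. If $d = \infty$, then $\A$ consists of the Borel functions of $(T,X)$.
\end{theorem}

\begin{proof}
The stated functions belong to $\A$. Conversely, let $f \in \A$. Passing to $\tanh f$, we may assume $|f| \leq 1$. We define
\[
u(s,h) := \int f(s,h+w) \, \gamma_s(dw), \qquad s > 0, \ h \in H_Q.
\]
By Proposition \ref{prop-Gauss}(c), applied to $f(s,h+\cdot)$, the derivatives with respect to $h$ satisfy
\begin{align}\label{der-bound}
|D^n u(s,h)| \leq \sqrt{n!} \, s^{-n/2}.
\end{align}

\emph{Step 1.} Fix $h \in H_Q$, $s_0 > 0$ and a smooth function $\varphi : \R \to \R$ with compact support in $[s_0,\infty)$. We claim that for each $\rho > 0$ the function
\[
f_\rho(t,z) := \int_0^\infty \varphi(s) \int f(s + \rho^2 t, \, h + w + \rho z) \, \gamma_s(dw) \, ds
\]
is observable. Given a prior $\pi$, its image under $\zeta \mapsto \rho\zeta$ is again a prior. Let $F$ satisfy (\ref{decoder}) for $f$ and this image; we may assume $|F| \leq 1$. Under $m(ds,dw) \, m(dt,dz)$ the law of $(s + \rho^2 t, h + w + \rho z)$ is absolutely continuous with respect to $m$, due to Proposition \ref{prop-Gauss}(a). Therefore
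\[
F(h + w + \rho(\zeta + z)) = f(s + \rho^2 t, \, h + w + \rho z) \quad \text{$\pi \otimes m \otimes m$-almost everywhere.}
\]
Hence $y \mapsto \int_0^\infty \varphi(s) \int F(h + w + \rho y) \gamma_s(dw) ds$ satisfies (\ref{decoder}) for $f_\rho$ and $\pi$.

\emph{Step 2.} For $a \in H_Q$ we have
\[
\int f_\rho(t,a+z) \, \gamma_t(dz) = \int_0^\infty \varphi(s - \rho^2 t) \, u(s,h + \rho a) \, ds.
\]
Thus, by Proposition \ref{prop-Gauss}(c),
\[
f_\rho(t,\cdot) = \sum_{n=0}^\infty \frac{\rho^n}{n!} I_n^t \big( k_n(\rho^2 t) \big), \qquad k_n(\tau) := \int_0^\infty \varphi(s - \tau) D^n u(s,h) \, ds.
\]
By (\ref{der-bound}) the $k_n$ are smooth on $[0,\infty)$, and the $L^2(\gamma_t)$-norm of the $n$th summand is at most $\|\varphi\|_{L^1} (\rho^2 t / s_0)^{n/2}$. So for each $t$, as $\rho \to 0$,
\[
f_\rho(t,\cdot) = k_0(0) + \rho \, W_{k_1(0)} + \rho^2 \Big( t \, k_0'(0) + \tfrac12 I_2^t(k_2(0)) \Big) + O(\rho^3) \quad \text{in } L^2(\gamma_t).
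\]
Convergence in $L^2(\gamma_t)$ for every $t$ implies convergence in $m$-measure. Taking difference quotients, we find successively that the coefficients of $\rho$ and $\rho^2$ belong to $\A$.

\emph{Step 3.} The coefficient of $\rho$ shows that $\int \varphi(s) Du(s,h) ds \in R$ for all $\varphi$ and $h$. By separability and continuity in $h$, for almost every $s$ we have $Du(s,h) \in R$ for all $h$, and hence
\begin{align}\label{u-R}
u(s,h) = u(s,\Pi_R h) \quad \text{for all } h \in H_Q.
\end{align}
In the terminology of Proposition \ref{prop-Gauss}(c), the left side is the transform of $f(s,\cdot)$. By Proposition \ref{prop-Gauss}(a), the right side is the transform of $\E_{\gamma_s}[f(s,\cdot) \mid X]$. Since the transform determines the function, $f = \E_m[f \mid T,X]$. This settles the case $d = \infty$.

\emph{Step 4.} Let $d < \infty$, and identify $R$ with $\R^d$. By (\ref{u-R}) we have $k_2(0) \in R \otimes R$. Thus $I_2^t(k_2(0))$ is a quadratic form in $X$ minus $t \tr k_2(0)$. Subtracting the quadratic form, we see from the coefficient of $\rho^2$ that $\kappa T \in \A$, where
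\[
\kappa := k_0'(0) - \tfrac12 \tr k_2(0) = - \int_0^\infty \Big( \varphi'(s) u(s,h) + \tfrac12 \varphi(s) \Delta u(s,h) \Big) ds.
\]
As $T \notin \A$, we must have $\kappa = 0$ for all $\varphi$ and $h$. Hence $u$ is a bounded distributional solution of $\partial_s u = \frac12 \Delta u$ on $(0,\infty) \times \R^d$. Such a solution has the form $u(s,\cdot) = g * \N(0,s I_d)$ for almost all $s$, with a bounded Borel function $g$ which does not depend on $s$. Together with (\ref{u-R}), this shows that $f(s,\cdot)$ and $g(X)$ have the same transform for almost all $s$. We conclude that $f = g(X)$.
\end{proof}

\section{Least favorable priors}\label{sec-priors}

In this section we prove our substitute for the Hunt--Stein theorem. The Hewitt--Savage zero-one law enters as in the probabilistic proof of the Choquet--Deny theorem; see \cite{Meyer}. Let $\mathcal{T}$ be the $\sigma$-field generated by $X$ if $d < \infty$, and by $(T,X)$ if $d = \infty$.

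\begin{theorem}\label{thm-HS}
There is a prior $\pi$ with the following property. Let $(T,Z) \sim m$ and $\eta_1,\eta_2,\ldots \sim \pi$ be independent, and set
\[
\zeta_n := \eta_1 + \cdots + \eta_n, \qquad Y_n := \zeta_n + Z.
\]
Then for every $f \in L^2(m)$ we have, almost surely and in $L^2$,
\[
\E[f(T,Z) \mid Y_n] \to \E[f(T,Z) \mid \mathcal{T}].
\]
\end{theorem}

\begin{proof}
The sets $\A_\pi \cap L^2(m)$ are closed in a separable space. Hence their intersection is already attained by countably many priors $\pi_1,\pi_2,\ldots$ For $\pi := \sum_j 2^{-j} \pi_j$ we obtain $\A_\pi \cap L^2(m) = \A \cap L^2(m)$.

Write $\E[f(T,Z) \mid Y_n] = \phi_n(Y_n)$. By independence, this is also the conditional expectation given $(Y_n,\eta_{n+1},\eta_{n+2},\ldots)$. The corresponding $\sigma$-fields decrease, so $\phi_n(Y_n)$ converges almost surely and in $L^2$ to some $\xi$. For fixed $y \in H$ the random variables
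\[
\limsup_{n \to \infty} \phi_n(y + \eta_1 + \cdots + \eta_n) \quad \text{and} \quad \limsup_{n \to \infty} \phi_n(y + \eta_2 + \cdots + \eta_n)
\]
are invariant under finite permutations of the $\eta_i$ which they involve. By the Hewitt--Savage law they are almost surely equal to constants $g(y)$ and $F(y)$. Fubini's theorem shows that $g$ and $F$ are Borel, and that
\[
g(Z) = \xi = F(\eta_1 + Z) \quad \text{almost surely.}
\]
Hence $g \in \A_\pi \cap L^2(m) = \A \cap L^2(m)$.

On the other hand, the law of $\zeta_n$ is a prior. So for each $f' \in \A \cap L^2(m)$ the variable $f'(T,Z)$ is almost surely a function of $Y_n$, and therefore orthogonal to $f(T,Z) - \phi_n(Y_n)$. Letting $n \to \infty$, we see that $g$ is the orthogonal projection of $f$ onto $\A \cap L^2(m)$. Theorem \ref{thm-structure} identifies this projection with the conditional expectation given $\mathcal{T}$.
\end{proof}

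\section{Estimation of the variance}\label{sec-var}

In this section we compute the risks $\underline{r}(U)$ and $\overline{r}(U)$. We first remove the exceptional set of variances in (\ref{decoder}).

\begin{lemma}\label{lemma-all-sigma}
Let $f = T$ or $f = W_h$, let $F : H \to \R$ be Borel, and let $U'$ be the set of $\zeta \in U$ with $F(\zeta + z) = f(t,z)$ for $m$-almost all $(t,z)$. Then there is a Borel function $\widehat{f}$ with $\widehat{f}(\zeta + \sigma\epsilon) = f(\sigma^2,\sigma\epsilon)$ almost surely, for all $\zeta \in U'$ and all $\sigma > 0$.
\end{lemma}

\begin{proof}
Put $F_1(y) := \int_0^1 \int F(y+w) \gamma_s(dw) ds$ if the integral converges absolutely, and $F_1(y) := 0$ otherwise. Fix $\zeta \in U'$ and $t > 0$. For almost all $s$ and $\gamma_t \otimes \gamma_s$-almost all $(z,w)$, the value $F(\zeta + z + w)$ equals $t + s$ in the first case and $W_h(z) + W_h(w)$ in the second. Hence we can take $\widehat{f} := F_1 - \frac12$ and $\widehat{f} := F_1$, respectively.
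\end{proof}

\begin{theorem}\label{thm-risk}
For every Borel linear subspace $U$ we have
\[
\underline{r}(U) = \frac{2}{d+2},
\]
which is read as zero for $d = \infty$. If $U$ is regular, then $\overline{r}(U)$ has the same value, and it is attained by $\frac{1}{d+2} \sum_{i \leq d} \widehat{X}_i(Y)^2$ for $d < \infty$ and by $\widehat{T}(Y)$ for $d = \infty$.
\end{theorem}

\begin{proof}
For regular $U$ the two estimators have the constant risks
\[
\E \big[ ( \chi_d^2/(d+2) - 1 )^2 \big] = 2/(d+2)
\]
and zero. For general $U$, let $\pi$ be the first marginal of $\Lambda$. By (\ref{decoder}) and Lemma \ref{lemma-all-sigma} there is an estimator with this risk for $\pi$-almost all $\zeta$ and all $\sigma$. This proves the upper bounds.

Since $\underline{r}(U) \leq \overline{r}(U)$, it remains to bound $\underline{r}(U)$ from below when $d < \infty$. Let $a > 0$, and choose $\nu$ such that $1/T$ has a Gamma distribution with shape $a$. In the notation of Theorem \ref{thm-HS}, the Bayes risk for the law of $(\zeta_n,\sqrt{T})$ is
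\[
1 - \E \bigg[ \frac{\E[T^{-1} \mid Y_n]^2}{\E[T^{-2} \mid Y_n]} \bigg].
\]
The quotient lies in $[0,1]$ and converges almost surely to the same expression with $X$ in place of $Y_n$. Given $X$, the variable $1/T$ has a Gamma distribution with shape $a + d/2$. Hence the Bayes risks converge to $1/(a + d/2 + 1)$. Now let $a \to 0$.
\end{proof}

The number $d$ does not depend on our choice of loss. The next result implies that for regular $U$ the minimax risk always equals that of a normal sample of size $d$.

\begin{theorem}\label{thm-loss}
Let $d < \infty$, let $B$ be a compact metric space of decisions, and let $\ell : (0,\infty) \times B \to [0,\infty]$ be lower semicontinuous. Suppose that a randomized decision $\delta$ based on $Y$ satisfies $\E_\vartheta[\ell(\sigma^2,\delta)] \leq r$ for all $\vartheta \in \Theta$. Then some randomized decision based on one $\N(0,\sigma^2 I_d)$ vector has risk at most $r$ for all $\sigma > 0$.
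\end{theorem}

\begin{proof}
Let $\delta_n$ be the decision taken on observing $Y_n$. Along a subsequence, $(T,X,\delta_n)$ converges in law to some $(T,X,\delta_\infty)$. As the law of $(T,X)$ is fixed, we have
\[
\E[g(T,X) \psi(\delta_n)] \to \E[g(T,X) \psi(\delta_\infty)]
\]
for all bounded Borel $g$ and continuous $\psi$. If $\E[g(T,X) \mid X] = 0$, then the left side is bounded in modulus by $\|\psi\|_\infty \E \big| \E[g(T,X) \mid Y_n] \big|$, which tends to zero by Theorem \ref{thm-HS}. Thus $\delta_\infty$ and $T$ are conditionally independent given $X$. In other words, $\delta_\infty$ is a randomized decision based on $X$.

For each open interval $J$ the portmanteau theorem gives
\[
\E[\mathbf{1}_J(T) \ell(T,\delta_\infty)] \leq \liminf_n \E[\mathbf{1}_J(T) \ell(T,\delta_n)] \leq r \, \nu(J).
\]
Hence the new risk is at most $r$ for almost all $\sigma$. It is lower semicontinuous in $\sigma$ by Fatou's lemma, so the bound holds for all $\sigma$.
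\end{proof}

We call $U$ \emph{weakly $\sigma$-compact} if it is a countable union of weakly compact sets. Examples are closed subspaces, ranges of bounded operators on Hilbert spaces, and linear spans of compact sets. The following proof uses the minimax argument of Le Cam and Kraft \cite{Kraft}.

\begin{theorem}\label{thm-compact}
Let $U$ be weakly $\sigma$-compact. Then $W_h$ is recoverable for all $h \in R$, and $T$ is recoverable if $d = \infty$. In particular, $U$ is regular.
\end{theorem}

\begin{proof}
Let $f$ be one of these functions. Let $\mathcal{F}$ be the convex set of all $F : H \to [-1,1]$ which are continuous functions of finitely many continuous linear functionals. For $F \in \mathcal{F}$ put
\[
e_F(\zeta) := \int |F(\zeta + z) - \tanh f(t,z)| \, m(dt,dz).
\]
This is weakly continuous in $\zeta$ and convex in $F$. Let $C \subset U$ be weakly compact and nonempty, and suppose that $\max_C e_F \geq \varepsilon > 0$ for all $F \in \mathcal{F}$. Among the weakly continuous functions on $C$, those which dominate some $e_F$ form a convex set. It is disjoint from the open convex set of functions with maximum less than $\varepsilon$. By the Hahn--Banach theorem there is a probability measure $\pi$ on $C$ with $\int e_F \, d\pi \geq \varepsilon$ for all $F \in \mathcal{F}$. Weak and strong Borel sets coincide, so $\pi$ is a prior. This contradicts (\ref{decoder}), because for every Borel probability measure on $H$ the set $\mathcal{F}$ is $L^1$-dense among the $[-1,1]$-valued Borel functions.

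Write $U$ as an increasing union of weakly compact sets $C_n$, and choose $F_n \in \mathcal{F}$ with $e_{F_n} \leq 2^{-n}$ on $C_n$. For every $\zeta \in U$ we obtain $F_n(\zeta + z) \to \tanh f(t,z)$ for $m$-almost all $(t,z)$. Let $F := \operatorname{artanh}(\lim_n F_n)$ where this is defined, and $F := 0$ elsewhere. Then Lemma \ref{lemma-all-sigma} applies with $U' = U$.
\end{proof}

A second class of regular subspaces is provided by Theorem \ref{thm-range}. We do not know whether every Borel linear subspace is regular.

\section{Functionals of the mean and confidence intervals}\label{sec-mean}

In this section we assume that $U$ is weakly $\sigma$-compact or that $c(U) < \infty$. We fix $b \in H$ and define
\[
h := \Pi_R Q b, \qquad v := |Qb - h|^2, \qquad \widehat{\theta}(Y) := \la b,Y \ra - \widehat{W}_h(Y).
\]
Furthermore, let $\widehat{s}^{\,2} := \frac1d \sum_{i \leq d} \widehat{X}_i^2$ for $1 \leq d < \infty$, and $\widehat{s}^{\,2} := \widehat{T}$ for $d = \infty$. We write $t_{d,a}$ for the $a$-quantile of Student's distribution $t_d$, where $t_\infty := \N(0,1)$.

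\begin{theorem}
\begin{enumerate}
\item[(a)] For all $\vartheta \in \Theta$ we have $\widehat{\theta}(Y) \sim \N(\la b,\zeta \ra, \sigma^2 v)$.
\item[(b)] Every Borel estimator $S(Y)$ satisfies $\sup_\vartheta \sigma^{-2} \E_\vartheta[(S(Y) - \la b,\zeta \ra)^2] \geq v$. Thus $\widehat{\theta}(Y)$ is minimax.
\item[(c)] If $d \geq 1$, $v > 0$ and $\alpha \in (0,1)$, then for all $\vartheta \in \Theta$ the interval
\[
\widehat{\theta}(Y) \pm t_{d,1-\alpha/2} \, \widehat{s}(Y) \sqrt{v}
\]
covers $\la b,\zeta \ra$ with probability exactly $1 - \alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\la b,\epsilon \ra = W_{Qb}(\epsilon)$ almost surely, we have $\widehat{\theta}(Y) - \la b,\zeta \ra = W_{Qb-h}(\sigma\epsilon)$. This variable has law $\N(0,\sigma^2 v)$ and is independent of $X(\sigma\epsilon)$, which proves (a) and (c).

For (b), choose $\nu$ with $\E[T] = 1$. The error $S(Y_n) - \la b,\zeta_n \ra$ differs from $\la b,Z \ra$ by a function of $Y_n$. Hence the supremum is at least
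\[
\E \big[ ( \la b,Z \ra - \E[\la b,Z \ra \mid Y_n] )^2 \big].
\]
By Theorem \ref{thm-HS} this converges to $\E[W_{Qb-h}(Z)^2] = v$.
\end{proof}

\begin{remark}\label{rem-closed}
Let $U$ be closed, and let $P$ be the orthogonal projection of $H$ onto $U^\perp$. Then $Q(U^\perp) \subset R$, and the orthogonal complement of $Q(U^\perp)$ in $H_Q$ is $U \cap H_Q$. By Lemma \ref{lemma-upper}(a), $R$ is the closure of $Q(U^\perp)$. Using Proposition \ref{prop-finite} when this space is finite dimensional, we obtain $d = \operatorname{rank}(PQP)$. If $U$ is $Q$-invariant, then $\widehat{\theta}(Y) = \la b, Y - PY \ra$ is the estimator from \cite[Sec.~5]{Tappe}.
\end{remark}

\section{Linear regression with non-closed range}\label{sec-reg}

In this section we determine $d$ for the model $Y = A\beta + \sigma\epsilon$. We call $U$ a \emph{quasi-Banach subspace} if it carries a complete $p$-norm $\|\cdot\|_U$, for some $p \in (0,1]$, whose unit ball is a bounded Borel subset of $H$. Here a $p$-norm is homogeneous, and its $p$th power is subadditive. The range of a bounded operator $A$ from a separable Banach or $p$-Banach space into $H$ is such a subspace: use the quotient norm and the Lusin--Souslin theorem.

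\begin{theorem}\label{thm-range}
Let $U$ be a quasi-Banach subspace. Then $U$ is regular and $d(U) = c(U)$. This number is infinite if and only if $\gamma(U + H_Q) = 0$. In that case there are a Borel set $\Omega_0$ with $\gamma(\Omega_0) = 1$ and a Borel function $\widehat{s}$ such that
\begin{align}\label{pathwise}
\widehat{s}(\zeta + \sigma x) = \sigma \quad \text{for all $\zeta \in U$, $\sigma > 0$ and $x \in \Omega_0$.}
\end{align}
\end{theorem}

By (\ref{pathwise}), the variance is recovered even if the mean is chosen with knowledge of the noise. Step 1 below combines the shift argument for the dual Sudakov inequality \cite[Sec.~3.3]{LT} with the iteration from the open mapping theorem. For the duality between couplings and invariant sets behind Step 3, see also \cite{Jaffe}.

\begin{proof}
Put $V := U + H_Q$ and
\[
q(y) := \inf \{ \|u\|_U^p + |h|^p : u \in U, \ h \in H_Q, \ y = u + h \} \in [0,\infty].
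\]
The function $q$ is subadditive, we have $q(\rho y) = |\rho|^p q(y)$ for $\rho \neq 0$, and the sets $\{q < r\}$ are analytic. By completeness of $U$ and $H_Q$,
\begin{align}\label{complete}
\textstyle\sum_j q(v_j) < \infty \quad \Longrightarrow \quad \sum_j v_j \text{ converges in $H$ to an element of $V$.}
\end{align}
We will show that $\gamma(V) > 0$ implies $c(U) < \infty$, and that $\gamma(V) = 0$ implies (\ref{pathwise}). Together with Proposition \ref{prop-finite}, this gives all assertions.

\emph{Step 1.} Suppose that $\gamma(V) > 0$. Choose $r$ such that the symmetric set $C := \{q < r\}$ has positive measure, and put $M := (4r)^{1/p}$. For $|h| \leq M$ we have $\gamma(C + h) \geq e^{-M^2/2} \gamma(C)$. Hence there is a maximal finite family $h_1,\ldots,h_k$ in this ball for which the sets $C + h_i$ are disjoint. By maximality, every $h$ in the ball satisfies $q(h - h_i) < 2r = M^p/2$ for some $i$.

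Let $L$ be the span of the $h_i$. By homogeneity, every $h \in H_Q$ can be written as
\[
h = l + u + h', \qquad l \in L, \quad |l| \leq |h|, \quad \|u\|_U^p + |h'|^p \leq \tfrac12 |h|^p.
\]
Apply the same decomposition to $h'$, and so on. The remainders tend to zero, and the resulting series converge in $L$ and in $U$. Thus $H_Q \subset U + L$, that is, $V = U + L$. The zero-one law gives $\gamma(U + L) = 1$.

\emph{Step 2.} Now suppose that $\gamma(V) = 0$, and consider the analytic set
\[
\Gamma := \{ (x,y) \in H \times H : x - \rho y \in V \text{ for some } \rho \in (0,1) \}.
\]
We claim that $\Gamma$ is a null set for every coupling of $\gamma$ with itself. Otherwise there are $\kappa < 1$ and $M < \infty$ such that some coupling gives mass $\varepsilon > 0$ to the analytic set $\{ \Phi < M \}$, where
\[
\Phi(x,y) := \inf_{0 < \rho \leq \kappa} q(x - \rho y).
\]
Conditioning on this set, we obtain a random pair $(x',y')$ with $\Phi(x',y') < M$ whose marginals have $\gamma$-densities bounded by $1/\varepsilon$. By Proposition \ref{prop-Gauss}(d) and gluing of couplings, there are $x,y \sim \gamma$ on an extension of the probability space such that $\E[|x - x'|^2]$ and $\E[|y - y'|^2]$ are finite. Since
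\[
\Phi(x,y) \leq M + |x - x'|^p + |y - y'|^p,
\]
we have $\E[\Phi(x,y)] < \infty$.

Let $x_0,x_1,\ldots$ be a stationary Markov chain in which each $(x_j,x_{j+1})$ has the law of $(x,y)$. Almost surely,
\[
\sum_{j \geq 0} \kappa^{pj} \big( \Phi(x_j,x_{j+1}) + 1 \big) < \infty \quad \text{and} \quad \kappa^j \|x_j\| \to 0.
\]
For such an outcome choose $\rho_j \in (0,\kappa]$ such that $v_j := x_j - \rho_j x_{j+1}$ satisfies $q(v_j) \leq \Phi(x_j,x_{j+1}) + 1$. Then
\[
x_0 = \sum_{j=0}^{n-1} \rho_0 \cdots \rho_{j-1} v_j + \rho_0 \cdots \rho_{n-1} x_n.
\]
The last term tends to zero, so $x_0 \in V$ by (\ref{complete}). As $x_0 \sim \gamma$, this contradicts $\gamma(V) = 0$.

\emph{Step 3.} By Proposition \ref{prop-Kellerer} there is a Borel set $\Omega_0$ with $\gamma(\Omega_0) = 1$ and $(\Omega_0 \times \Omega_0) \cap \Gamma = \emptyset$. An identity $\zeta + \sigma x = \zeta' + \sigma' x'$ with $\zeta,\zeta' \in U$ and $0 < \sigma' < \sigma$ implies $(x,x') \in \Gamma$. Hence for each rational $r > 0$ the analytic sets
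\[
U + (0,r] \cdot \Omega_0 \quad \text{and} \quad U + (r,\infty) \cdot \Omega_0
\]
are disjoint. Let $C_r$ be a Borel set which contains the first and misses the second. Then $\widehat{s}(y) := \inf \{ r : y \in C_r \}$, with $\widehat{s}(y) := 0$ if there is no such $r$, satisfies (\ref{pathwise}).
\end{proof}

\begin{example}[Diagonal regression]
Let $K = \mathbb{N}$, and let $A : \ell^2 \to H$ be given by $A\beta = \sum_k \mu_k \beta_k e_k$ with a bounded sequence $(\mu_k)$. Then $U + H_Q$ consists of all $\sum_k y_k e_k$ with $\sum_k y_k^2/(\mu_k^2 + \lambda_k) < \infty$. Therefore
\[
d = \begin{cases} \infty & \text{if } \sum_k \lambda_k/(\mu_k^2 + \lambda_k) = \infty, \\ \# \{ k : \mu_k = 0 \} & \text{otherwise.} \end{cases}
\]
Indeed, in the second case $\sum_{\mu_k \neq 0} \lambda_k/\mu_k^2 < \infty$, so the corresponding part of the noise lies in $U$.
\end{example}

\begin{example}[Wiener process]
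Let $H = L^2([0,1])$, and let $\epsilon$ be a Wiener process. If $U$ consists of the continuous functions vanishing at $j$ given points of $(0,1]$, then $U$ is dense and $d = j$.

Next, let $U$ be the Banach space of continuous functions with finite $\alpha$-variation, where $\alpha \geq 1$. It contains $H_Q$, so $R = \{0\}$ and there are no linear residuals. The Wiener paths lie in $U$ with probability one for $\alpha > 2$, and with probability zero for $\alpha \leq 2$; see \cite{Taylor}. Hence $d = 0$ in the first case and $d = \infty$ in the second. In particular, $\sigma$ is recovered exactly for $\alpha = 2$, although the mean may contribute to the quadratic variation.
\end{example}

\section{A counterexample}\label{sec-counter}

In this section we show that the mean can imitate the noise even if $U + H_Q$ is a null set. Thus Theorem \ref{thm-risk} cannot be reduced to the dimension count (\ref{def-c}). The approximation of a Gaussian signal by Gauss--Hermite quadrature is taken from \cite{WV, WY}.

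\begin{theorem}\label{thm-counter}
Suppose that $K = \mathbb{N}$. For each integer $j \geq 0$ there is a weakly $\sigma$-compact subspace $U$ with $\gamma(U + H_Q) = 0$, $c(U) = \infty$ and $d(U) = j$.
\end{theorem}

\begin{proof}
For $\zeta \in H$ write $\theta_k := \la \zeta,e_k \ra / \sqrt{\lambda_k}$. Let $U$ consist of all $\zeta$ such that $\theta_1 = \cdots = \theta_j = 0$ and, for some $M \in \mathbb{N}$,
\[
\# \{ \theta_1,\ldots,\theta_n \} \leq (\log(n+2))^M \quad \text{for all } n.
\]
The number of distinct values of a sum is at most the product of those of the summands, so $U$ is linear. For fixed $M$ the conditions define a weakly closed set, so $U$ is weakly $\sigma$-compact.

The coordinates $\beta_k := \la \epsilon,e_k \ra / \sqrt{\lambda_k}$ are independent and standard normal. By the Dvoretzky--Kiefer--Wolfowitz inequality, almost surely for all large $n$ the fraction of $\beta_1,\ldots,\beta_n$ in any interval is at most its length plus $n^{-1/4}$. If $\epsilon = \zeta + h$ with $\zeta \in U$ and $h \in H_Q$, then $|\beta_k - \theta_k| \leq |h| \sqrt{2/n}$ for at least half of the indices $k \leq n$. This would give
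\[
\tfrac12 \leq (\log(n+2))^M \big( 2 |h| \sqrt{2/n} + n^{-1/4} \big) \to 0.
\]
Hence $\gamma(U + H_Q) = 0$, and $c(U) = \infty$ by Proposition \ref{prop-finite}.

The vectors $a_k := \sqrt{\lambda_k} e_k$ form an orthonormal basis of $H_Q$. They lie in $R$ for $k \leq j$ and in $U$ for $k > j$. Thus $\dim R = j$ by Lemma \ref{lemma-upper}(a), and it remains to prove $T \notin \A$.

Let the $\xi_k$ be independent of each other and of $\epsilon$, where the law of $\xi_k$ is the Gauss--Hermite quadrature of $\N(0,1)$ with $l_k := \lceil 2 \log_2(k+1) \rceil$ nodes. This law is symmetric, and its moments of order less than $2 l_k$ are those of $\N(0,1)$. By the error formula for Gauss quadrature, none of its even moments exceeds the normal one. The series $\eta := \sum_{k > j} \xi_k a_k$ converges in $H$, and its first $n$ coordinates take at most $1 + l_n^2$ values. Hence $\eta \in U$.

Let $\rho^2 := s/t \leq \frac12$. The density of $\rho \xi_k + \beta_k$ with respect to $\N(0,1)$ has the Hermite expansion $\sum_n \rho^n \E[\xi_k^n] \, \mathrm{He}_n / n!$. For $\N(0,1+\rho^2)$ the same formula holds with the normal moments. So the squared distance of the two densities in $L^2(\N(0,1))$ is at most
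\[
\sum_{n \geq 2 l_k, \ n \text{ even}} \rho^{2n} \frac{((n-1)!!)^2}{n!} \leq \sum_{n \geq 2 l_k} 2^{-n} \leq \frac{2}{(k+1)^4}.
\]
Consequently, the total variation distances between $\N(0,s+t)$ and the laws of the independent coordinates of $\sqrt{s}\,\eta + \sqrt{t}\,\epsilon$ are summable. All these laws have positive Lebesgue densities. By Kakutani's theorem, the law of $\sqrt{s}\,\eta + \sqrt{t}\,\epsilon$ is equivalent to $\gamma_{s+t}$, and Lemma \ref{lemma-upper}(b) applies.
\end{proof}

\appendix

\section{Gaussian measures}\label{app-Gauss}

This appendix lists the facts about Gaussian measures used above. Parts (a) and (b) can be found in \cite[Chap.~2]{Bogachev}. Part (c) is the Wiener chaos expansion with Stroock's formula \cite{Stroock}. Part (d) follows from Talagrand's transport inequality \cite{Talagrand}; see \cite{FU} for abstract Wiener spaces.

For a symmetric element $k$ of the Hilbert tensor power $H_Q^{\otimes n}$, let $I_n^t(k)$ be the associated Wick polynomial with respect to $\gamma_t$. Its squared norm in $L^2(\gamma_t)$ is $n! \, t^n |k|^2$, and we have $I_0^t(k) = k$, $I_1^t(h) = W_h$ and $I_2^t(h \otimes h) = W_h^2 - t|h|^2$.

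\begin{proposition}\label{prop-Gauss}
\begin{enumerate}
\item[(a)] For $h \in H_Q$ the measure $\N(h,tQ)$ has the density $\exp(W_h/t - |h|^2/(2t))$ with respect to $\gamma_t$. In particular, $\gamma(C + h) \geq e^{-|h|^2/2} \gamma(C)$ for every symmetric $\gamma$-measurable set $C$.

\item[(b)] A Borel linear subspace has $\gamma$-measure zero or one. In the second case it contains $H_Q$, and for each Borel linear functional $\psi$ on it there is $a \in H_Q$ with $\psi = W_a$ almost everywhere and $\psi(h) = (a,h)$ for all $h \in H_Q$.

\item[(c)] For a bounded Borel function $g$, the \emph{transform} $u(a) := \int g(a+z) \gamma_t(dz)$ is real analytic on $H_Q$, its derivatives belong to $H_Q^{\otimes n}$, and in $L^2(\gamma_t)$ we have
\[
g = \sum_{n=0}^\infty \frac{1}{n!} I_n^t(D^n u(0)), \qquad \int g^2 \, d\gamma_t = \sum_{n=0}^\infty \frac{t^n}{n!} |D^n u(0)|^2.
\]

\item[(d)] If a probability measure $\mu$ has a $\gamma$-density bounded by $1/\varepsilon$, then there are $x \sim \gamma$ and $x' \sim \mu$ with $x - x' \in H_Q$ and $\E[|x - x'|^2] \leq 2 \log(1/\varepsilon)$.
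\end{enumerate}
\end{proposition}

\section{Analytic sets and couplings}\label{app-analytic}

We use three facts about Polish spaces; see \cite{Kechris}. Analytic sets are universally measurable. Two disjoint analytic sets are separated by a Borel set. An injective Borel map sends Borel sets to Borel sets (the Lusin--Souslin theorem).

\begin{proposition}\label{prop-Kellerer}
Let $\Gamma \subset H \times H$ be an analytic set which is a null set for every coupling of $\gamma$ with itself. Then there is a Borel set $\Omega_0$ with $\gamma(\Omega_0) = 1$ and $(\Omega_0 \times \Omega_0) \cap \Gamma = \emptyset$.
\end{proposition}

\begin{proof}
Kellerer's duality theorem for Suslin functions \cite[Sec.~2]{Kellerer} states that the supremum of $\mu(\Gamma)$ over all couplings $\mu$ equals the infimum of $\int (f + g) \, d\gamma$ over all Borel $f,g : H \to [0,1]$ with $f(x) + g(y) \geq 1$ on $\Gamma$. Choose such $f_n,g_n$ with $\int (f_n + g_n) \, d\gamma \leq 2^{-n}$, and let $\Omega_0$ be the set on which $f_n + g_n \to 0$.
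\end{proof}

\begin{thebibliography}{99}

\bibitem{Baxter} Baxter, G. (1956): A strong limit theorem for Gaussian processes. \emph{Proc. Amer. Math. Soc.} 7, 522--527.

\bibitem{Becker} Becker, S. (2010): Regularization of statistical inverse problems and the Bakushinskii veto. arXiv:1011.3669.

\bibitem{Bogachev} Bogachev, V.~I. (1998): \emph{Gaussian Measures.} American Mathematical Society.

\bibitem{BHT} Buja, A., Hastie, T., Tibshirani, R. (1989): Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.

\bibitem{CM} Cameron, R.~H., Martin, W.~T. (1947): The behavior of measure and measurability under change of scale in Wiener space. \emph{Bull. Amer. Math. Soc.} 53, 130--137.

\bibitem{Driscoll} Driscoll, M.~F. (1973): The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. \emph{Z. Wahrsch. Verw. Gebiete} 26, 309--316.

\bibitem{FU} Feyel, D., \"Ust\"unel, A.~S. (2004): Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields} 128, 347--385.

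\bibitem{Jaffe} Jaffe, A.~Q. (2022): A strong duality principle for equivalence couplings and total variation. arXiv:2207.14239.

\bibitem{Jahn} Jahn, T. (2022): Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.

\bibitem{KB} Karvonen, T., Bachoc, F.: Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810.

\bibitem{KS} Karvonen, T., S{\o}rensen, R.~K.~H. (2026): Gaussian processes with sample paths in reproducing kernel Banach spaces. arXiv:2605.28106.

\bibitem{Kechris} Kechris, A.~S. (1995): \emph{Classical Descriptive Set Theory.} Springer.

\bibitem{Kellerer} Kellerer, H.~G. (1984): Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 399--432.

\bibitem{Kraft} Kraft, C. (1955): Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.} 2, 125--141.

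\bibitem{LT} Ledoux, M., Talagrand, M. (1991): \emph{Probability in Banach Spaces.} Springer.

\bibitem{LR} Lehmann, E.~L., Romano, J.~P. (2005): \emph{Testing Statistical Hypotheses.} Third edition, Springer.

\bibitem{Matias} Matias, C. (2002): Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6, 271--292.

\bibitem{Meyer} Meyer, P.-A. (1966): \emph{Probability and Potentials.} Blaisdell.

\bibitem{NUZ} Nualart, D., \"Ust\"unel, A.~S., Zakai, M. (1990): Some relations among classes of $\sigma$-fields on Wiener space. \emph{Probab. Theory Related Fields} 85, 119--129.

\bibitem{PSS} P\"otzelberger, K., Schachermayer, W., Strasser, H. (2000): On the convolution theorem for infinite-dimensional parameter spaces. Preprint.

\bibitem{Shen} Shen, Z. (2026): A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008.

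\bibitem{Stroock} Stroock, D.~W. (1987): Homogeneous chaos revisited. \emph{S\'eminaire de Probabilit\'es XXI}, Lecture Notes in Math. 1247, Springer.

\bibitem{Talagrand} Talagrand, M. (1996): Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

\bibitem{Tappe} Tappe, S. (2023): Linear estimators for Gaussian random variables in Hilbert spaces. arXiv:2305.11083.

\bibitem{Taylor} Taylor, S.~J. (1972): Exact asymptotic estimates of Brownian path variation. \emph{Duke Math. J.} 39, 219--241.

\bibitem{WV} Wu, Y., Verd\'u, S. (2010): The impact of constellation cardinality on Gaussian channel capacity. \emph{Proc. 48th Allerton Conference on Communication, Control, and Computing.}

\bibitem{WY} Wu, Y., Yang, P. (2020): Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\end{thebibliography}

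\end{document}
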